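# Learning Geodesics with Midpoint Trees: Mean Errors Grow Only Polylogarithmically with the Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Midpoint trees generate a path of $H$ segments by recursive bisection, but their known guarantees require exact or uniformly accurate critics. We prove that accuracy in the mean suffices. After $\log_2H$ regressions, an actor-critic method competes with every path that avoids one exceptional set, whose measure is at most $\operatorname{polylog}(H)$ times the mean regression error. The theorem assumes no coverage of optimal paths and no continuity of the actor, and the metric may vary on the scale of a single segment. We also give guarantees that require only the true distance or the true midpoints to be representable, together with three lower bounds.

## 1 Introduction

A geodesic can be generated by predicting the midpoint of its endpoints and recursing on both halves. Kasaura (2024) introduced this *midpoint tree* (MT) framework for metrics that are known only locally, building on the sub-goal trees (SGT) of Jurgenson et al. (2020). A path of $H$ segments needs only $\log_2H$ levels of recursion, so one hopes that long horizons become easy to learn.

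Existing theory does not establish this. Kasaura shows that an exact iteration has the correct limit, provided that it converges, its critics are eventually equicontinuous, and its limiting actor is continuous. Jurgenson et al. allow errors that are small at *every* pair of points, and leave bounds in $L_p$ norms as future work. Training, however, makes errors small only on average over a sampling distribution.

Three difficulties separate the two kinds of error. First, the actor seeks out the rare pairs that the critic underestimates. Second, consecutive points of a geodesic may be very atypical pairs. Third, losing any fixed factor greater than one at each level loses a power of $H$ overall, which cancels the benefit of the tree.

| | SGT | MT | **This paper** |
|---|---|---|---|
| Learning errors | uniformly small | none | small in the mean |
| Continuity of the actor | not needed | needed | not needed |
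| Horizon | finite | limit, assumed to exist | finite |
| Sample bound | none | none | polylogarithmic in $H$ |

*Table 1: Comparison of guarantees.*

We overcome these difficulties by training on random pairs at every scale, with the energy of the generated path as the critic's target. Our main result (Theorem 5) states that all the damage done by the errors is confined to one set $W$, with

$$\mu(W)\le \operatorname{polylog}(H)\times(\text{mean regression error}).$$

For all endpoints simultaneously, the generated path is nearly as good as any path that avoids $W$. If near-shortest paths do not concentrate on a small set, the generated paths are near-optimal on average.

We then weaken what the model has to represent. The distance can be learned by convex optimization whenever it lies in the model (Proposition 8). Under a lower Ricci curvature bound, geodesics can be learned whenever the model represents the true distance and midpoints, and errors are amplified by only $O(\log H)$ (Theorem 9).

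Finally, we show that the original on-policy losses can be $O(1/H)$ for a policy that is far from optimal, and that neither the dependence on concentration nor a dimension-dependent power of $\log H$ in our basic inequality can be removed.

## 2 Related Works

### 2.1 Recursive Sub-Goal Prediction

Jurgenson et al. (2020) bound the excess cost by $4\varepsilon H\log_2H$ when each backup has uniform error $\varepsilon$. We measure errors relative to the scale of each level, which would also remove the factor $H$ from their bound. Our contribution is the passage from uniform errors to mean errors.

For offline learning, Park et al. (2025) bound the number of recursions in the tabular case, and Jeon and Lee (2026) bound the bootstrap depth. Both bounds are logarithmic, but neither is a bound on the effect of mean errors. Steccanella et al. (2026) bound distance errors under local accuracy and coverage assumptions, with a loss linear in the number of hops.

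### 2.2 Error Propagation and Coverage

Mean-error bounds in reinforcement learning usually assume that the data cover the states visited by a comparison policy (Kakade and Langford, 2002; Munos and Szepesvári, 2008). Our algorithms are tree versions of policy search by dynamic programming (Bagnell et al., 2003), and bottom-up training also appears in Jurgenson et al. (2020). Here we construct the required coverage from the geometry.

In general, this kind of policy search fails if the model merely contains an optimal policy (Krishnamurthy et al., 2025). In § 4.6 we avoid that failure by combining volume comparison with the decision lists of Tosh and Hsu (2022) and Globus-Harris et al. (2022). The loss in § 4.5 follows the idea of maximizing a value function under sampled constraints (de Farias and Van Roy, 2004; Wang et al., 2023).

### 2.3 Multiscale Geometry

Discrete path energies are standard in the computation of geodesics (Rumpf and Wirth, 2015). Equal weighting of all scales of pairs appears in the small-world model of Kleinberg (2000). Our main proof is related to telescoping over balls (Hajłasz and Koskela, 2000) and to testing along a random branch of a search tree (Ergün et al., 2000). Congestion is a discrete form of the bounded compression of Ambrosio et al. (2014). Proposition 12 is an elementary instance of quantitative differentiation in the Heisenberg group (cf. Cheeger et al., 2011).

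## 3 Preliminaries and Notation

In § 3.1 we describe what the learner knows, and in § 3.2 the unknown cost. Throughout,

$$H=2^D\quad(D\ge1),\qquad h=1/H,\qquad r_i=2^ih\quad(0\le i\le D).$$

All maps are Borel, and $t_+=\max\{t,0\}$.

### 3.1 Reference Space

Let $X$ be a compact geodesic metric space with a known *reference distance* $|xy|$, closed balls $B_r(x)$, and a probability measure $\mu$. "Uniform" always refers to $\mu$. We fix a reference midpoint $o(x,y)$ for each pair.

**Assumption 1.** There are constants $A,Q\ge1$ such that $A^{-1}r^Q\le\mu(B_r(x))\le Ar^Q$ for all $x\in X$ and $0<r\le2$.

The basic examples are convex bodies and flat tori in coordinates, where $Q$ is the dimension. We define

$$\Omega_i=\{(x,y):|xy|\le2r_i\},$$

and let $\nu_i$ be $\mu^2=\mu\otimes\mu$ conditioned on $\Omega_i$. The learner can sample from $\nu_i$ and uniformly from balls.

### 3.2 Local Cost and Energy

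The learner observes the unknown metric only by evaluating a function $C:\Omega_0\to[0,\infty)$, which need not be symmetric.

**Assumption 2.** $C(x,x)=0$, and $|C(x,y)-C(x',y')|\le\frac12(|xx'|+|yy'|)$ on $\Omega_0$.

Put $c=(C/h)^2$. Then

$$0\le c\le1,\qquad |c(x,y)-c(x',y')|\le(|xx'|+|yy'|)/h. \tag{1}$$

For a sequence $\gamma=(\gamma_0,\dots,\gamma_H)$ with consecutive pairs in $\Omega_0$, the *energy* is

$$\mathcal E(\gamma)=\frac1H\sum_{j<H}c(\gamma_j,\gamma_{j+1})=H\sum_{j<H}C(\gamma_j,\gamma_{j+1})^2 .$$

The length $\sum_jC(\gamma_j,\gamma_{j+1})$ is at most $\sqrt{\mathcal E(\gamma)}$. If $C$ is the restriction of a quasi-metric $d$, then $\mathcal E(\gamma)\ge d(\gamma_0,\gamma_H)^2$, with equality for equally spaced points on a minimizing geodesic.

We call $\gamma$ a *chain* if $|\gamma_j\gamma_{j+1}|\le h$ for all $j$. Chains are the paths that the learner competes with.

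**Example 1.** Every quasi-metric with $d(x,y)\le|xy|/2$ satisfies Assumption 2. If also $|xy|/(2L)\le d(x,y)\le1/(2L)$ for some $L\ge1$, then equally spaced points on any minimizing geodesic form a chain. Any quasi-metric that is bi-Lipschitz to the reference distance satisfies these conditions after rescaling both.

**Example 2.** Kasaura's cost for a Finsler metric on a convex domain is $C(x,y)=F(x,y-x)$. It satisfies Assumption 2 if $F(x,v)\le\|v\|/4$ and $|F(x,v)-F(x',v)|\le H\|x-x'\|\|v\|/8$. Thus $F$ may change by a constant factor within one segment.

**Remark 3.** Since $c$ is bounded, obstacles are modeled by finite penalties. Our results bound the cost of a path. They do not certify that every waypoint is free of collisions.

## 4 Theoretical Results

We define our trees in § 4.1, prove the key inequality in § 4.2, and derive the main theorem in § 4.3. In § 4.4 we compare the generated paths with true geodesics. In § 4.5 and § 4.6 we assume only that the true solution is representable. Lower bounds are given in § 4.7.

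### 4.1 Midpoint Tree

Let $(x,y)\in\Omega_i$ with $i\ge1$. A point $z$ is *admissible* if $(x,z),(z,y)\in\Omega_{i-1}$. The point $o(x,y)$ is always admissible. For a function $u$ of pairs, we write

$$u[x,z,y]=\tfrac12\bigl(u(x,z)+u(z,y)\bigr).$$

An *actor* $\pi_i$ returns a possibly random admissible point. Applying $\pi_D,\dots,\pi_1$ recursively to a pair in $\Omega_D$ generates $H$ segments, each with $C\le h$. The values of these actors are

$$J_0=c,\qquad J_i(x,y)=\mathbb E\,J_{i-1}[x,\pi_i(x,y),y].$$

Thus $0\le J_i\le1$, and $J_D$ is the expected energy of the generated path.

A *branch* starts at $(x,y)\in\Omega_i$, applies the actor, keeps one half at random, and repeats until it can evaluate $c$. It gives an unbiased estimate of $J_i(x,y)$ from $i$ actor calls and one evaluation of $C$.

Fix an accuracy $\eta\in(0,1)$. Let $\delta$ be the largest power of two with $\delta\le\eta/(8D)$, and set

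$$K=A^2(2/\delta)^Q\le A^2(32D/\eta)^Q,\qquad M=\lceil K\log(1/\delta)\rceil. \tag{2}$$

For fixed $A,Q,\eta$, both $K$ and $M$ are polylogarithmic in $H$.

The *candidates* $z_1,\dots,z_M$ for $(x,y)\in\Omega_i$ are independent uniform points of $B_{r_i}(x)$, with each inadmissible point replaced by $o(x,y)$. We define the backup

$$T_iu(x,y)=\mathbb E\min_{1\le m\le M}u[x,z_m,y].$$

Finally, for $|sg|\le1$ and a family $u=(u_0,\dots,u_D)$, let $\bar u(s,g)$ be the mean of $u_D$ over $B_\delta(s)\times B_\delta(g)$. Then $\bar J(s,g)$ is the expected energy when the endpoints are first perturbed by at most $\delta$. Reconnecting them to $s$ and $g$ adds length at most $\delta$.

### 4.2 Functional Inequality

Kasaura characterizes the distance by functional equations that hold at every pair. We show that an inequality holding only on average already gives a comparison with every chain.

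**Theorem 4.** *Let $u_i:\Omega_i\to[0,1]$, $0\le i\le D$, be arbitrary. Define the residuals $a_0=(u_0-c)_+$ and $a_i=(u_i-T_iu_{i-1})_+$ for $i\ge1$, and the toll*

$$w(\xi)=K^2\sum_{i=0}^D\int\frac{\mathbf 1[\xi\in B_{2r_i}(x)]}{\mu(B_{2r_i}(x))}\,a_i(x,y)\,d\nu_i(x,y). \tag{3}$$

*Then $\int w\,d\mu=K^2\sum_i\int a_i\,d\nu_i$, and every chain $\gamma$ satisfies*

$$\bar u(\gamma_0,\gamma_H)\le\mathcal E(\gamma)+\eta+\frac1H\sum_{j<H}w(\gamma_j). \tag{4}$$

*Proof.* The formula for $\int w\,d\mu$ follows from Fubini's theorem.

For (4), the strategy is to move each waypoint randomly, by an amount proportional to the scale at which the tree inserts it. This spreads out the pairs at every level. A displacement made at a coarse level is too large for the fine levels next to it, but this affects only a small fraction of the tree, which we discard.

*Step 1: the random waypoints.* For $0\le j\le H$, let $v(j)$ be the largest $v\le D$ such that $2^v$ divides $j$. Put $\delta_j=\delta r_{v(j)}$. Let $P_0,\dots,P_H$ be independent, with $P_j$ uniform in $B_{\delta_j}(\gamma_j)$.

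A *node* of level $i$ is an interval $I=[j,k]\subseteq[0,H]$ with $2^i\mid j$ and $k=j+2^i$. We give it weight $r_i$, so the weights at each level sum to one. Note that $|\gamma_j\gamma_k|\le r_i$ and $\delta_j,\delta_k\ge\delta r_i$.

If $\delta_j,\delta_k\le r_i/2$, then

$$B_{\delta_j}(\gamma_j)\times B_{\delta_k}(\gamma_k)\subseteq\Omega_i, \tag{5}$$

and we define $f(I)=\mathbb E\,u_i(P_j,P_k)$. We call $I$ *regular* if $\delta_j,\delta_k\le r_i/4$. The root is regular, and $f([0,H])=\bar u(\gamma_0,\gamma_H)$. The children of a regular node have radii at most $r_i/4=r_{i-1}/2$, so (5) holds and $f$ is defined for them.

An irregular node of level $i$ has an endpoint $t$ with $2^{v(t)}\ge2^i/(2\delta)$. If $2^i/(2\delta)>H$, there is no such node. Otherwise, the multiples of $2^i/(2\delta)$ divide the level into blocks of $1/(2\delta)$ nodes, and only the first and last nodes of a block are irregular. Hence the irregular nodes have total weight at most $4\delta$ at each of the levels $0,\dots,D-1$.

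*Step 2: one backup.* Let $I=[j,k]$ be regular, with level $i\ge1$ and middle index $l$. Condition on $(P_j,P_k)$. By (5) for the children, every point of $B_{\delta_l}(\gamma_l)$ is admissible. In particular, this ball lies in $B_{r_i}(P_j)$. Its radius is $\delta r_i/2$, so its relative measure is at least $1/K$.

All $M$ draws therefore miss this ball with probability at most $e^{-M/K}\le\delta$. Conditionally on a hit, the first draw in the ball has the law of $P_l$. Since $0\le u_{i-1}\le1$ and $u_i\le T_iu_{i-1}+a_i$, we obtain

$$f([j,k])\le\tfrac12f([j,l])+\tfrac12f([l,k])+\delta+\mathbb E\,a_i(P_j,P_k). \tag{6}$$

At a regular leaf, (1) gives

$$f([j,j+1])\le c(\gamma_j,\gamma_{j+1})+\frac{\delta_j+\delta_{j+1}}h+\mathbb E\,a_0(P_j,P_{j+1}). \tag{7}$$

*Step 3: summation.* Apply (6) and (7) from the root downward. At the first irregular node of each branch, stop and use $f\le1$.

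The stopped nodes contribute at most $4\delta D$. The terms $\delta$ in (6) contribute at most $\delta D$. The displacement terms in (7) contribute at most

$$\sum_{j<H}(\delta_j+\delta_{j+1})=2\delta+2\sum_{v<D}2^{D-v-1}\delta r_v=(D+2)\delta .$$

The total is $(6D+2)\delta\le\eta$. All terms are nonnegative, so we may include nodes that were not reached, and

$$\bar u(\gamma_0,\gamma_H)\le\mathcal E(\gamma)+\eta+\sum_{i=0}^D\ \sum_{[j,k]\text{ regular of level }i}r_i\,\mathbb E\,a_i(P_j,P_k). \tag{8}$$

*Step 4: the residuals.* Write (3) as $w=K^2\sum_iw_i$. Let $[j,k]$ be regular of level $i$, and let $j\le t<k$.

The law of $(P_j,P_k)$ has density at most $A^2(\delta r_i)^{-2Q}$ with respect to $\mu^2$. Since $|P_j\gamma_t|\le5r_i/4$, it is supported on

$$S=\{(x,y)\in\Omega_i:|x\gamma_t|\le2r_i\}.$$

Both $\mu^2(\Omega_i)$ and $\mu(B_{2r_i}(x))$ are at most $A(2r_i)^Q$, so

$$w_i(\gamma_t)\ge A^{-2}(2r_i)^{-2Q}\int_Sa_i\,d\mu^2 .$$

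Therefore $\mathbb E\,a_i(P_j,P_k)\le K^2w_i(\gamma_t)$. Summing over the $2^i$ values of $t$ gives

$$r_i\,\mathbb E\,a_i(P_j,P_k)\le\frac{K^2}H\sum_{j\le t<k}w_i(\gamma_t).$$

Substitution into (8) proves (4). ∎

### 4.3 Iteration

Let $\sigma_{i-1}$ be the law of a random half, $(x,z_1)$ or $(z_1,y)$, where $(x,y)\sim\nu_i$ and $z_1$ is a candidate. This distribution does not depend on $C$.

> **Algorithm 1: Multiscale Actor-Critic Midpoint Learning.** For $i=1,\dots,D$:
> 1. Draw pairs from $\sigma_{i-1}$, and label each by a branch of $\pi_{i-1},\dots,\pi_1$.
> 2. Fit a critic $U_{i-1}:\Omega_{i-1}\to[0,1]$ to the labels by any regression method.
> 3. Let $\pi_i(x,y)$ draw fresh candidates and return the first that minimizes $U_{i-1}[x,z,y]$.

With $V_i=r_i\sqrt{U_i}$, the actor minimizes Kasaura's objective $V_{i-1}(x,z)^2+V_{i-1}(z,y)^2$. We have changed three things: the critic's target is energy, the pairs are drawn afresh at each scale, and the actor chooses among admissible candidates.

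**Theorem 5 (main theorem).** *Under Assumptions 1 and 2, let $\varepsilon_i=\int|U_i-J_i|\,d\sigma_i$ be the mean regression errors of Algorithm 1. There is a function $w\ge0$ of the form (3) such that*

$$\int w\,d\mu\le2K^2M\sum_{i<D}\varepsilon_i$$

*and, for every chain $\gamma$,*

$$\bar J(\gamma_0,\gamma_H)\le\mathcal E(\gamma)+\eta+\frac1H\sum_{j<H}w(\gamma_j). \tag{9}$$

*In particular, there is a set $W$ with $\mu(W)\le2\eta^{-1}K^2M\sum_i\varepsilon_i$ such that $\bar J(s,g)\le\mathcal E(\gamma)+2\eta$ for all $s,g$ and all chains $\gamma$ from $s$ to $g$ that avoid $W$.*

*Proof.* Apply Theorem 4 to the true values $u_i=J_i$. Then $a_0=0$. For $i\ge1$, the actor minimizes $U_{i-1}$ over the candidates, so

$$J_{i-1}[x,\pi_i(x,y),y]-\min_mJ_{i-1}[x,z_m,y]\le2\sum_{m=1}^M|U_{i-1}-J_{i-1}|[x,z_m,y].$$

Averaging over the candidates and over $\nu_i$ gives $\int a_i\,d\nu_i\le2M\varepsilon_{i-1}$. For the last statement, take $W=\{w>\eta\}$ and use Markov's inequality. ∎

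**Remark 6.** The factor $M$ pays for the actor's exploitation of critic errors. It is paid only once, because each critic is fitted to the true value of the actors below it. The same estimate applied recursively to bootstrapped targets would give $M^D$.

### 4.4 Congestion

A *routing* is a random chain $\gamma$, whose endpoints we denote by $(s,g)$. Let $\lambda$ be the law of $\gamma_j$ for a uniformly random $j<H$. The routing has *congestion at most $\kappa$* if

$$\lambda(B_r(x))\le\kappa\,\mu(B_r(x))\qquad\text{for all }x\in X,\ r\ge2h.$$

This condition concerns only the positions of waypoints. It places no restriction on their directions, and the learner need not know the routing.

**Corollary 7.** *For every routing with congestion at most $\kappa$, Algorithm 1 satisfies*

$$\mathbb E\,\bar J(s,g)\le\mathbb E\,\mathcal E(\gamma)+\eta+2\kappa K^2M\sum_{i<D}\varepsilon_i .$$

*Put $\varepsilon=\eta/(4\kappa K^2MD)$. Suppose that each critic is fitted by least squares over a finite class $\mathcal F$ of $[0,1]$-valued functions, using $N\ge\varepsilon^{-4}\log(2D|\mathcal F|/\beta)$ samples. Suppose also that each $J_i$ that arises is within $\varepsilon$ of $\mathcal F$ in $L_2(\sigma_i)$. Then the last term is at most $\eta$ with probability at least $1-\beta$.*

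*Proof.* By (3) and Fubini's theorem,

$$\int w\,d\lambda\le\kappa\int w\,d\mu. \tag{10}$$

Taking expectations in (9) proves the first claim.

For the second, condition at each level on the earlier fits. By Hoeffding's inequality and a union bound, with probability at least $1-\beta$, all empirical squared losses are within $\varepsilon^2/\sqrt2$ of their means. The labels have conditional mean $J_i$, so

$$\varepsilon_i^2\le\|U_i-J_i\|_{L_2(\sigma_i)}^2\le(1+\sqrt2)\varepsilon^2\le4\varepsilon^2.\qquad∎$$

For fixed $A$ and $Q$, the total number $DN$ of evaluations of $C$ is thus polynomial in $\log H$, $\kappa$, $1/\eta$ and $\log(|\mathcal F|/\beta)$. In the following examples, the endpoints are independent and uniform.

**Example 3.** On a closed Riemannian $n$-manifold with nonnegative Ricci curvature and normalized volume $\mu$, minimizing geodesics have $\kappa\le2^n$. Indeed, for $t\ge1/2$, the map from $g$ to the time-$t$ point shrinks volume by at most $2^n$. For $t\le1/2$, exchange the endpoints. This is the argument behind the segment inequality of Cheeger and Colding (1996).

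**Example 4.** Let the metric on a flat $n$-torus be periodic with cubic cells of side $\ell$. Translating a minimizing geodesic by a uniformly random period gives every cell the same mass. Hence $\kappa\le(1+\sqrt n\,\ell/h)^n$. This is independent of $H$ when $\ell=O(h)$, although a typical path then crosses on the order of $H$ cells.

**Example 5.** On a flat torus, translating any routing by a uniform vector of length at most $\zeta$ gives $\kappa\le1/\mu(B_\zeta)$. For a fixed continuous Finsler metric, the change in energy tends to zero with $\zeta$, uniformly in $H$.

### 4.5 Convex Critic Learning

Corollary 7 requires the model to approximate the values of the learned actors. To learn distances, it is enough that the model contains the true distance.

Let $C$ be the restriction of a quasi-metric $d$ with $d(x,y)\le|xy|/2$, and put $u_i^*=(d/r_i)^2$. Suppose that some routing with congestion at most $\kappa$ satisfies $\mathbb E[\mathcal E(\gamma)-d(s,g)^2]\le\eta$. For a family $u_i:\Omega_i\to[0,1]$, put $\tilde a_0=a_0$ and

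$$\tilde a_i(x,y)=\mathbb E\Bigl(u_i(x,y)-\min_mu_{i-1}[x,z_m,y]\Bigr)_+,\qquad \mathcal L(u)=-\mathbb E\,\bar u(s,g)+2\kappa K^2\sum_{i=0}^D\int\tilde a_i\,d\nu_i .$$

This loss uses only $C$, the bound $\kappa$, and the distribution of endpoints.

**Proposition 8.** *The loss $\mathcal L$ is convex, and every $u$ satisfies*

$$\mathbb E\,|\bar u(s,g)-d(s,g)^2|\le\mathcal L(u)-\mathcal L(u^*)+5\eta .$$

*Proof.* Each $\tilde a_i$ is an expectation of maxima of affine functions of $u$, which gives convexity.

Put $Z=\bar u(s,g)-d(s,g)^2$ and $R=\kappa K^2\sum_i\int\tilde a_i\,d\nu_i$. We have $a_i\le\tilde a_i$ and $\mathcal E(\gamma)\ge d(s,g)^2$. Thus (4) and (10) give $\mathbb EZ_+\le2\eta+R$, and

$$\mathbb E|Z|=2\,\mathbb EZ_+-\mathbb EZ\le4\eta+\mathcal L(u)+\mathbb E\,d(s,g)^2 .$$

By the triangle inequality, all $\tilde a_i$ vanish for $u^*$. Perturbing the endpoints changes $d(s,g)\le1/2$ by at most $\delta$. Hence $\mathbb E\,d(s,g)^2\le-\mathcal L(u^*)+\delta$, and $\delta\le\eta$. ∎

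For instance, suppose that $u^*$ is a convex combination of $p\ge2$ given $[0,1]$-valued families. A stochastic subgradient with respect to the weights has entries of size $O(\kappa K^2D)$. It costs one evaluation of $C$ and $O(pMD)$ evaluations of the families. Entropic mirror descent (Nemirovski et al., 2009) then reaches expected error $6\eta$ in $O(\kappa^2K^4D^2\eta^{-2}\log p)$ steps. No optimization oracle is needed.

### 4.6 Riemannian Case

Under a curvature bound, the actor can also be learned from a model that represents only the true solution. Moreover, the powers of $K$ disappear from the error bound.

Let $X$ be a closed connected Riemannian $n$-manifold with distance $d$, normalized volume $\mu$, and $\mathrm{Ric}\ge-(n-1)b^2$, where $b\ge0$. Here $Q=n$. As in Example 1, assume $|xy|/(2L)\le d(x,y)\le|xy|/2$ and $d\le1/(2L)$. Assume also that $|C-d|\le\tau h$ on $\Omega_0$. In this subsection, $\delta$ is any number in $(0,1/(2LD)]$.

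At level $i$, partition $X$ into the Voronoi *cells* of a maximal $(\delta r_i/2)$-separated set for the reference distance. Each cell has reference diameter at most $\delta r_i$ and contains an open ball of radius $\delta r_i/4$. Thus at most $A^2(8/\delta)^n$ cells meet $B_{r_i}(x)$.

A *rule* either assigns a cell to a pair in $\Omega_i$ or abstains. *Prepending* a rule to an actor gives a new actor. Where the rule abstains, it follows the old actor. Elsewhere it draws a uniform point of the cell, which is replaced by $o(x,y)$ if it is inadmissible. Define

$$R_i=\Bigl(\frac1{2L}+(D-i)\delta\Bigr)r_i,\qquad G_i=\{(x,y):d(x,y)\le R_i\}\subseteq\Omega_i .$$

The *true rule* returns the cell of the true midpoint $m(x,y)$ on $G_i$ and abstains elsewhere. The midpoint is unique for almost every pair. Any critic and actor define a rule in the same way, with the critic in place of $d$.

> **Algorithm 2: Midpoint Learning with Decision Lists.** Let $\mathcal G_i$ be classes of at most $p$ rules each, and let $\varepsilon,\beta\in(0,1)$. For $i=1,\dots,D$, set $\pi_i=o$ and repeat:
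> 1. Draw $N=\lceil2\varepsilon^{-2}\log(4Dp/(\varepsilon\beta))\rceil$ pairs $(x,y)$ from $\nu_i$.
> 2. For each pair, run one branch for each possible first action: $\pi_i$, $o$, and each cell meeting $B_{r_i}(x)$.
> 3. Find the rule in $\mathcal G_i$ whose prepending decreases the empirical cost most. If the decrease is at least $2\varepsilon$, prepend it. Otherwise, go to the next level.

Step 3 is a cost-sensitive classification problem on a fixed data set.

**Theorem 9.** *Suppose that each $\mathcal G_i$ contains a rule that differs from the true rule with $\nu_i$-probability at most $\alpha$. With probability at least $1-\beta$, Algorithm 2 stops after at most $2D/\varepsilon$ classification problems, and*

$$\int(J_D-d^2)\,d\mu^2\le\frac{\omega_n\,e^{2(n-1)b}}{\operatorname{vol}(X)}\Bigl(4\tau+(3\varepsilon+\alpha+2\delta)\log_2H\Bigr),$$

*where $\omega_n$ is the volume of the Euclidean unit ball.*

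The proof is in Appendix A.1. It uses neither an upper curvature bound nor an injectivity radius, and the midpoint map may be discontinuous.

### 4.7 Lower Bounds

Kasaura's Algorithm 1 trains on the nodes of the actor's own trees, with generated lengths as the critic's targets. Its losses do not admit a guarantee like Corollary 7, even in flat space.

**Proposition 10.** *Let $X=[0,1]^2$ and $C(x,y)=\|x-y\|_2$. There are a continuous symmetric critic $V$ and a continuous symmetric actor $\pi$ with the following properties for all $D$ and all $s\ne g$.*

1. *The actor minimizes $V(x,z)^2+V(z,y)^2$ at every pair. Kasaura's smoothing loss also vanishes, that is, $\pi(\pi(x,z),\pi(z,y))=z$ for $z=\pi(x,y)$.*
2. *At every level of the tree from $s$ to $g$, the mean error of the critic, relative to its prediction, is at most $1/H$.*
3. *The generated length is at least $(1-1/H)\|s-g\|_1$.*

For uniform endpoints, $\mathbb E\|s-g\|_1=2/3$, whereas $\mathbb E\|s-g\|_2\le1/\sqrt3$. Errors of size $1/H$ therefore cause a constant excess length.

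Next, no algorithm can avoid a polynomial dependence on congestion.

**Proposition 11.** *Let $X=\mathbb R^2/\mathbb Z^2$ with uniform endpoints, and let $k$ be an integer with $100\le k\le H/4$. There are $k$ costs satisfying Assumption 2, each with a routing of congestion $O(k)$, for which the following holds. Any randomized algorithm that evaluates $C$ at most $N$ times and then returns actors has, for one of these costs, expected energy exceeding that of the routing by at least $10^{-6}-3(N+1)/k$.*

Finally, the factor $K^2=O(D^{2Q})$ in Theorem 4 cannot in general be replaced by $o(D^{Q/8})$.

**Proposition 12.** *For each integer $q\ge1$, there are a reference space with $Q=4q$ and a constant $c_q$ such that the following holds for $C(x,y)=|xy|/2$, every $D$, and $\eta\le1/12$. Some family $u$ has $\sum_i\int a_i\,d\nu_i\le c_qD^{-q/2}$, while every function $w$ satisfying (4) is at least $1/12$ everywhere.*

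These three propositions are proved in Appendices A.2–A.4.

## 5 Conclusion and Future Work

We showed that the logarithmic depth of midpoint trees remains an advantage when their critics are learned from samples. Mean errors affect only a small exceptional set, and the price of competing with true geodesics depends polynomially on their congestion and only polylogarithmically on the horizon.

Our bounds are exponential in the dimension, and we have not tested the algorithms experimentally. The following questions remain open.

- Proposition 12 uses a nonholonomic reference space. For a Euclidean reference space, can the factor $K^2$ in Theorem 4 be made independent of $H$?
- Does Theorem 9 extend from curvature bounds to bounds on congestion alone?
- Can the reference distance be learned as well, so as to cover mazes with hard walls?

## A Proofs

### A.1 Proof of Theorem 9

For $(x,y)\in G_i$ with $i\ge1$, let $z$ be uniform in the cell of $m(x,y)$. Cells have $d$-diameter at most $\delta r_{i-1}$, so

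$$d(x,z),\ d(z,y)\le\tfrac12d(x,y)+\delta r_{i-1}\le R_{i-1}. \tag{11}$$

In particular, $z$ is admissible. We need the following lemma.

**Lemma 13.** *Put $\theta_i=e^{(n-1)br_i/2}$. For every $f\ge0$ on $G_{i-1}$,*

$$\int_{G_i}\mathbb E_z\,f[x,z,y]\,d\mu^2\le2^n\theta_i\int_{G_{i-1}}f\,d\mu^2 .$$

*Proof.* Fix $x$, and write the volume in polar coordinates inside the cut locus as $\mathcal J(t,v)\,dt\,dv$. Bishop's comparison theorem states that $\mathcal J(t,v)/\sinh^{n-1}(bt)$ is nonincreasing in $t$, with $t^{n-1}$ as the denominator if $b=0$ (Petersen, 2016, § 7.1). For $t\le R_i\le r_i$ before the cut time, this gives

$$\mathcal J(t,v)\le\bigl(2\cosh(bt/2)\bigr)^{n-1}\mathcal J(t/2,v)\le2^{n-1}\theta_i\,\mathcal J(t/2,v).$$

The midpoint of $x$ and $\exp_x(tv)$ is $\exp_x(tv/2)$. A change of variables yields, for every $\phi\ge0$,

$$\int_{d(x,y)\le R_i}\phi(m(x,y))\,d\mu(y)\le2^n\theta_i\int\phi\,d\mu .$$

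Extend $f$ by zero outside $G_{i-1}$, and take for $\phi$ the cellwise average of $f(x,\cdot)$. Averaging preserves the integral. By (11), integration over $x$ gives the required bound for $f(x,z)$. The bound for $f(z,y)$ follows by fixing $y$ instead. ∎

We first analyze the sampling. Let $\Delta(\rho)$ be the decrease of $\int J_i\,d\nu_i$ caused by prepending a rule $\rho$. Its empirical estimate is a mean of $N$ independent unbiased terms in $[-1,1]$. Here a cell that misses $B_{r_i}(x)$ has the same cost as $o$.

Apply Hoeffding's inequality conditionally on the past, with a union bound over the rules and the first $\lfloor2/\varepsilon\rfloor$ rounds of each level. With probability at least $1-\beta$, all these estimates are accurate to within $\varepsilon$. We work on this event.

Each accepted rule lowers $\int J_i\,d\nu_i\in[0,1]$ by at least $\varepsilon$. Each level therefore ends within $1+1/\varepsilon\le2/\varepsilon$ rounds. When it ends, $\Delta\le3\varepsilon$ on $\mathcal G_i$, so the true rule has $\Delta\le3\varepsilon+\alpha$. That is,

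$$\int_{G_i}\bigl(J_i(x,y)-\mathbb E_zJ_{i-1}[x,z,y]\bigr)\,d\mu^2\le(3\varepsilon+\alpha)\,\mu^2(\Omega_i). \tag{12}$$

Since $d\le r_i\le1$ on $\Omega_i$, Bishop's theorem also gives

$$\mu^2(\Omega_i)\le\Lambda r_i^n,\qquad\Lambda=\omega_ne^{(n-1)b}/\operatorname{vol}(X).$$

Now put $e_i=J_i-(d/r_i)^2+2\tau$. We have $|c-(d/h)^2|\le2\tau$, so $0\le e_0\le4\tau$. The triangle inequality and induction give $e_i\ge0$ for all $i$.

By (11) and $R_{i-1}\le r_{i-1}$, both $(d(x,z)/r_{i-1})^2$ and $(d(z,y)/r_{i-1})^2$ are at most $(d(x,y)/r_i)^2+2\delta$. Thus (12) and Lemma 13 imply

$$\int_{G_i}e_i\,d\mu^2\le2^n\theta_i\int_{G_{i-1}}e_{i-1}\,d\mu^2+\Lambda r_i^n(3\varepsilon+\alpha+2\delta).$$

The factor $2^n$ cancels exactly against the change of scale. With $I_i=r_i^{-n}\int_{G_i}e_i\,d\mu^2$, we have

$$I_0\le4\tau\Lambda,\qquad I_i\le\theta_iI_{i-1}+\Lambda(3\varepsilon+\alpha+2\delta).$$

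Finally, $\prod_{i=1}^D\theta_i\le e^{(n-1)b}$, $G_D=X\times X$, and $r_D=1$. The theorem follows. ∎

### A.2 Proof of Proposition 10

Join each pair by the L-shaped path whose horizontal leg is at the height of the lower point. Let $\pi(x,y)$ be its midpoint by arc length, and let $V(x,y)=\|x-y\|_1$.

Both maps are symmetric. The actor is continuous because the vertical leg vanishes as the two heights approach each other. Since $\pi$ is a midpoint map for the metric $V$, it minimizes the sum of squares. Every subpath of an L-shaped path is the L-shaped path of its own endpoints, which gives the identity in claim 1.

The tree therefore divides the path from $s$ to $g$ into $H$ pieces of arc length $V(s,g)/H$. The values of $C$ and $V$ agree on every piece, except possibly the one containing the corner. This proves claim 3.

At level $i$, at most one of the $2^{D-i}$ nodes contains that piece, and its relative error is at most $2^{-i}$. This proves claim 2. ∎

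### A.3 Proof of Proposition 11

Divide the torus into closed horizontal strips $S_1,\dots,S_k$ of width $1/k$. Let $C_l$ be the restriction to $\Omega_0$ of the length metric with density $1/4$ on $S_l$ and $1/2$ elsewhere. Put $C_0(x,y)=|xy|/2$ and $E_0=\mathbb E|sg|^2/4$.

*The algorithm.* If $C_l(x,y)\ne C_0(x,y)$, a shorter path from $x$ reaches $S_l$ at cost less than $h$. Thus $S_l$ meets $B_{2h}(x)$. Since $4h\le1/k$, this happens for at most three values of $l$.

Fix the algorithm's randomness, run it on $C_0$, and choose $l$ uniformly. The run on $C_l$ is identical except with probability at most $3N/k$. Any path generated by the output of the run on $C_0$ has $C_0$-energy at least $|sg|^2/4$. Replacing $C_0$ by $C_l$ lowers this energy by at most $3/k$ on average. Energies lie in $[0,1]$, so for some $l$ the algorithm's expected energy is at least $E_0-3(N+1)/k$.

*The routing.* Call $(s,g)$ special if both points are within $0.01$ of the central line of $S_l$ and their horizontal distance is in $[0.4,0.5]$. This has probability $8\times10^{-5}$.

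Join a special pair by moving vertically to a uniform height in $S_l$, then horizontally, and then vertically to $g$. Join all other pairs by shortest straight segments. Use constant Euclidean speed in both cases.

For a special pair, the vertical legs have total length at most $0.03$. Its energy is therefore at most $0.53\,(0.5/16+0.03/4)<0.021$, while $|sg|^2/4\ge0.04$. Every other pair has energy at most $|sg|^2/4$. Hence the mean energy is at most $E_0-10^{-6}$.

By translation invariance, the straight segments contribute at most $\mu$ to $\lambda$. The special paths contribute a measure that is invariant under horizontal translation. For $2h\le r\le1/2$, this measure gives a horizontal band of width $2r$ mass at most $2rk$ from horizontal legs and $O(r)$ from vertical legs. A ball of radius $r$ thus has mass $O(kr^2)$, and the congestion is $O(k)$. ∎

### A.4 Proof of Proposition 12

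Consider the product of $q$ Heisenberg groups. Its elements are $(v,t)\in(\mathbb R^2)^q\times\mathbb R^q$, with

$$(v,t)(v',t')=(v+v',\ t+t'+\tfrac12v\wedge v'),$$

where $\wedge$ is the determinant in each factor. We give it the Carnot–Carathéodory distance. Along a horizontal curve from the identity, $\|\dot t\|\le\|v\|\|\dot v\|/2$. An element at distance $\ell$ from the identity therefore has $\|v\|\le\ell$ and $\|t\|\le\ell^2/4$.

Let $X$ be the quotient by a cocompact lattice acting on the left, dilated so that distinct lifts of any point are more than $10$ apart. With normalized Haar measure, Assumption 1 holds for $Q=4q$.

For $(x,y)\in\Omega_i$, use nearby lifts to write $x^{-1}y=(r_iv,r_i^2t)$. Then $\|v\|\le2$ and $\|t\|\le1$. Define

$$u_i(x,y)=\tfrac16\bigl(\|v\|^2+\|t\|^2+i/D\bigr)\in[0,1].$$

At level $0$, put $\ell=|xy|/h\le2$. Then $6u_0\le\ell^2+\ell^4/16\le5c$, so $a_0=0$.

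For $i\ge1$, let $z$ be admissible. Let $(v',t')$ and $(v'',t'')$ be the normalized increments of the two halves, and put $\Delta=v''-v'$. Then

$$v=\tfrac12(v'+v''),\qquad t=\tfrac14(t'+t'')+\tfrac18v'\wedge\Delta .$$

Since $\|v'\|\le2$, we have $\|t\|^2\le\frac14(\|t'\|^2+\|t''\|^2)+\frac18\|\Delta\|^2$. The parallelogram law now gives

$$\tfrac12\bigl(\|v'\|^2+\|v''\|^2+\|t'\|^2+\|t''\|^2\bigr)\ge\|v\|^2+2\|t\|^2 .$$

This holds for every admissible $z$, so $a_i\le\frac16(1/D-\|t\|^2)_+$.

Under $\nu_i$, the increment $(v,t)$ is uniform for Lebesgue measure on the fixed ball of radius $2$. Hence $\|t\|\le D^{-1/2}$ has probability at most $c_qD^{-q/2}$. Summing over the $D$ levels proves the bound on the residuals.

On the other hand, $u_D\ge1/6$ everywhere, and a constant chain has zero energy. Applying (4) to the constant chain at $\xi$ gives $w(\xi)\ge1/6-\eta\ge1/12$. ∎
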